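# The Critical Learning Rate of Asynchronous Federated Learning with Non-Convex and Heterogeneous Clients

Claude

*Autonomous unpublished manuscript*

**Abstract.** In asynchronous federated learning (AFL), the server averages models that clients have trained from outdated copies of the global model. For convex clients, such averaging converges with a learning rate that does not depend on the staleness. Forootani and Iervolino state a staleness-free learning-rate condition for non-convex, heterogeneous clients, and they recommend penalizing stale updates. This paper determines when such a condition is possible. We study their algorithm with full participation, one local step and a fixed staleness for each client. Whenever the aggregation weight does not increase with staleness, we find the critical learning rate up to absolute constants. Below it, the mean squared gradient norm over $T$ rounds is $O(1/T)$. Above it, there are smooth coercive losses on which an open set of initial models is attracted to a cycle of non-stationary points.

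Suppose that the losses are $L$-smooth, the staleness $\tau$ is spread evenly over $\{0,\dots,\tau_{\max}\}$, and the weights are proportional to $(1+\alpha\tau)^{-\beta}$. The critical rate is then of order $1/L$ for every $\beta\ge0$ except $\beta=1$. For the harmonic penalty $\beta=1$ it equals
$$\frac{1+o(1)}{L}\sqrt{\frac{\pi}{2\ln\tau_{\max}}}.$$
This decay disappears if the clients are convex, and also if they are identical.

**Impact Statement.** Stale models are usually discounted in order to stabilize training. We show that discounting can shrink the range of safe learning rates. With evenly spread staleness, equal weights tolerate a constant learning rate, harmonic weights do not, and the worst discount loses a factor of order $\sqrt{\tau_{\max}}$. A one-variable formula identifies which case a given rule falls into.

**Index Terms.** Asynchronous federated learning, staleness-aware aggregation, non-convex optimization, lower bounds, limit cycles.

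## I. Introduction

Federated learning trains a shared model on data that remain with the clients [2]. In each round the clients improve the model locally, and the server averages the results. A synchronous server must wait for its slowest client. An asynchronous server avoids the wait by accepting models that were trained from older versions of the global model.

Forootani and Iervolino [1] study this scheme for non-convex losses and heterogeneous data. In their Algorithm 1, client $c$ starts from a global model that is $\tau_c$ rounds old, and the server aggregates the returned *models*. Their Theorem 1 allows an effective learning rate of order $1/L$, with no dependence on staleness. However, its proof starts the local iterates at the current global model, so staleness never enters the argument. They also advocate aggregation weights that penalize staleness. Their one explicit penalty, which they apply to the learning rate, is $1/(1+\alpha\tau)$.

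We ask how large the learning rate can be when the stale starting points are taken into account, and how the answer depends on the weights.

### A. Literature Review

The closest positive results concern convex problems. Feyzmahdavian, Aytekin and Johansson [3] and Mishchenko, Iutzeler and Malick [4] showed that averaging stale iterates permits delay-independent step sizes, even under time-varying delays. Their arguments need the gradient step to be non-expansive, which fails without convexity.

FedAsync [5] mixes stale models with weights such as $1/(1+\tau)$ and $(1+\tau)^{-\beta}$, and its experiments use uniformly distributed staleness. Its non-convex guarantee assumes bounded gradients and has error terms that grow with $\tau_{\max}$. FedBuff [6] discounts stale updates by $(1+\tau)^{-1/2}$.

Much more is known when stale *gradients* are applied to the current model. The learning rates there depend on the delays [7]–[9], scale inversely with the number of workers [10], or vanish over time [11]. Those results concern a different recursion. With heterogeneous data, staleness-dependent scaling also changes the objective being minimized [12]. We measure stationarity for the reweighted objective, so the failures below are separate from that bias. We know of no earlier matching bounds on the learning rate of stale-model averaging with non-convex, heterogeneous clients.

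Our convergence proof uses the multiplier method of absolute stability [13] and the continuation argument of Megretski and Rantzer [14]. These tools were brought to optimization in [15]. Our counterexamples build on the roots-of-unity cycles that Goujaud, Taylor and Dieuleveut [16] used for the heavy-ball method. High-dimensional destabilizing nonlinearities also appear in [17]. The new ingredients are a bound on the work of a stale gradient that is uniform in the delay, and a multi-frequency cycle that asymptotically attains it.

### B. Contributions

- For every non-increasing staleness profile, we determine the critical learning rate up to absolute constants (Theorem 1). No bound on the gradients or on their dissimilarity is assumed.
- For harmonic weights, we determine it asymptotically, including the constant (Theorem 2).
- Every other power law, including equal weights, admits a staleness-free learning rate. The worst non-increasing profile has critical rate of order $1/(L\sqrt{\tau_{\max}})$ (Corollaries 1 and 2).
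- The counterexamples use exact gradients, start from a single initial model, and survive perturbations of that model. They need both non-convexity and heterogeneity (Proposition 1).

Section II collects tools and assumptions, and Section III defines the critical learning rate. Section IV proves the two theorems. Section V gives examples, and Section VI concludes. Routine estimates for harmonic weights are in the Appendix.

## II. Preliminaries

### A. Notation

The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_2$ is the norm of $\ell^2(\mathbb Z;\mathbb R^d)$. A function is *$L$-smooth* if its gradient is $L$-Lipschitz. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants unless stated otherwise. The letter $K$ denotes a constant that may change from line to line.

The shift is $(Sx)_t=x_{t-1}$, with Fourier multiplier $e^{-i\omega}$. We write $\Omega=|1-e^{i\omega}|$, so $2\omega/\pi\le\Omega\le\omega$ on $[0,\pi]$. Inequalities between even functions of $\omega$ are checked on $(0,\pi]$. The sequence $x$ stopped at time $T$ is $x^T_t=x_{\min(t,T)}$.

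### B. Review of some analytic tools

*Difference forms.* Let $\mathcal H$ be the space of sequences $x$ whose increments $v=(1-S)x$ lie in $\ell^2$. For an even function $M$ with $M/\Omega^2$ bounded, put
$$M[x]=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{M(\omega)}{\Omega^2}\,\|\hat v(\omega)\|^2\,d\omega .$$
We call such an $M$ a *difference symbol* if $M=\sum_{s\ge1}c_s(1-\cos s\omega)$ with all $c_s\ge0$. Parseval's identity then gives
$$M[x]=\frac12\sum_{s}c_s\sum_t\|x_t-x_{t-s}\|^2 .$$
Hence $M[\cdot]^{1/2}$ is a shift-invariant seminorm, and it has the classical contraction property of Dirichlet forms:
$$M[G\circ x]\le L^2M[x]\quad\text{for every $L$-Lipschitz map } G. \tag{1}$$

For $a>0$, the function $a^2/(a^2+2-2\cos\omega)$ has non-negative Fourier coefficients and equals $1$ at $0$. So $\Omega^2/(\Omega^2+a^2)$ is a difference symbol. Its integral over $a\ge1/k$, which is $\Omega\arctan(k\Omega)$, is one too.

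*Trigonometric sums.* If $b_k\ge0$ is monotone on an interval of integers, Abel summation gives
$$\Big|\sum_k b_ke^{ik\omega}\Big|\le\frac{2\max_kb_k}{\Omega}. \tag{2}$$
We also use $1-\cos u\ge2u^2/\pi^2$ for $|u|\le\pi$, and
$$\frac1j\sum_{k=1}^j(1-\cos k\omega)\gtrsim\min(1,j^2\omega^2),\qquad 0\le\omega\le\pi. \tag{3}$$
For $j\omega\ge2\pi$, (3) follows from (2). Otherwise, keep only the terms with $k\le\max(1,j/2)$.

*Smooth extension* (Wells [18]; see also [19]). Let $E\subset\mathbb R^d$ be any set, and let $F:E\to\mathbb R$ and $G:E\to\mathbb R^d$. An $L$-smooth function on $\mathbb R^d$ with values $F$ and gradients $G$ on $E$ exists if and only if, for all $x,y\in E$,
$$\Big|F(y)-F(x)-\tfrac12\langle G(x)+G(y),y-x\rangle\Big|\le\tfrac L4\|y-x\|^2-\tfrac1{4L}\|G(y)-G(x)\|^2. \tag{4}$$

### C. Definitions and main assumptions

Client $c\in\{1,\dots,C\}$ has a loss $\mathcal L_c$, a fixed staleness $\tau_c$, and an aggregation weight $w_c>0$. The weights sum to one. Put $n=\tau_{\max}+1$.

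**Definition 1.** The *staleness profile* is $p_k=\sum_{c:\,\tau_c=k-1}w_c$ for $1\le k\le n$, with $p_k=0$ for $k>n$. Its mean is $m=\sum_kkp_k$.

**Assumption 1.** Each $\mathcal L_c$ is $L$-smooth.

**Assumption 2.** The objective $\mathcal L=\sum_cw_c\mathcal L_c$ attains its minimum $\mathcal L^*$.

**Assumption 3.** The profile is non-increasing: $p_1\ge\dots\ge p_n>0$.

We write $P$ both for the operator $\sum_kp_kS^k$ and for its multiplier $\sum_kp_ke^{-ik\omega}$.

**Definition 2.** The *dissipation* of the profile is
$$D(\omega)=\operatorname{Re}\big[(1-P)(1-e^{i\omega})\big]=(1-\cos\omega)+\sum_k(p_k-p_{k+1})(1-\cos k\omega). \tag{5}$$
With $\psi(\omega)=\sum_kp_k\min(1,k\omega)$, the *stability index* of the profile is
$$\Gamma(p)=\inf_{0<\omega\le\pi}\max\Big\{\psi(\omega),\ \frac{D(\omega)}{\omega\,\psi(\omega)}\Big\}.$$

The second equality in (5) is summation by parts, as in Fejér's positivity theorems for trigonometric sums. By Assumption 3, $D$ is a difference symbol and $D\ge\Omega^2/2$. By Parseval's identity,
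$$\sum_t\langle((1-P)x)_t,\,x_t-x_{t-1}\rangle=D[x],\qquad x\in\mathcal H. \tag{6}$$

## III. Problem Formulation

We consider Algorithm 1 of [1] with full participation, one local step and weighted averaging. Set $\theta_t=\theta_0$ for $t\le0$. Round $t\ge0$ has three steps.

1. Client $c$ takes the stale model $\theta_{t-\tau_c}$.
2. It returns $\theta_{t-\tau_c}-\eta\nabla\mathcal L_c(\theta_{t-\tau_c})$.
3. The server averages the returned models with weights $w_c$ to obtain $\theta_{t+1}$.

Let $f_k=p_k^{-1}\sum_{c:\,\tau_c=k-1}w_c\mathcal L_c$. These functions are $L$-smooth, and $\mathcal L=\sum_kp_kf_k$. The algorithm is the case $\xi=0$ of
$$\theta_t=\sum_{k=1}^np_k\big(\theta_{t-k}-\eta\nabla f_k(\theta_{t-k})\big)+\xi_t,\qquad t\ge1. \tag{7}$$
The term $\xi_t$ allows for arbitrary errors, such as gradient noise. When $\xi=0$, the fixed points of (7) are exactly the stationary points of $\mathcal L$. We write $\varepsilon=\eta L$ and $\Delta=\mathcal L(\theta_0)-\mathcal L^*$. Smoothness gives $\|\nabla\mathcal L\|^2\le2L(\mathcal L-\mathcal L^*)$.

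**Definition 3.** A learning rate is *safe* if, with $\xi=0$, we have $\nabla\mathcal L(\theta_t)\to0$ in every dimension, from every $\theta_0$, and for all losses satisfying Assumptions 1 and 2. The *critical learning rate* $\eta^*(p)$ is the supremum of the safe rates.

If $\eta$ fails on some losses, then any $\eta'>\eta$ fails on the same losses multiplied by $\eta/\eta'$. So all rates below $\eta^*$ are safe, and none above it is.

## IV. Convergence Analysis

Lemma 1 bounds the energy that a stale gradient can add to a trajectory. Lemma 2 turns this bound into a sufficient condition for convergence. Lemma 3 gives a sufficient condition for failure. Define
$$\lambda(u)=\frac2\pi\arctan u+\frac{8u}{1+u^2},\qquad \Lambda_k=\Omega\,\lambda(k\Omega),\qquad\Lambda=\sum_kp_k\Lambda_k .$$
By Section II-B, $\Lambda_k$ and $\Lambda$ are difference symbols. Since $\frac12\min(1,u)\le\lambda(u)\le\min(9u,\,1+8/u)$,
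$$\Lambda\asymp\omega\psi(\omega),\qquad \Omega^2/4\le\Lambda\le9m\Omega^2. \tag{8}$$

**Lemma 1 (Work of a Stale Gradient).** Let $F$ be $L$-smooth, and let $x$ have finitely many non-zero increments $v_t=x_t-x_{t-1}$. For every $k\ge1$,
$$\Big|\sum_t\langle\nabla F(x_{t-k}),v_t\rangle-\big(F(x_{+\infty})-F(x_{-\infty})\big)\Big|\le L\,\Lambda_k[x].$$

*Proof.* Put $g_t=\nabla F(x_t)$, $U=\frac1k\sum_{j=1}^kS^j$ and $u=k\Omega$. We split $S^kg=Ug+(S^k-U)g$.

For the first part, reindexing gives
$$\sum_t\langle(Ug)_t,v_t\rangle=\frac1k\sum_t\langle g_t,x_{t+k}-x_t\rangle .$$
Also, $\frac1k\sum_t(F(x_{t+k})-F(x_t))=F(x_{+\infty})-F(x_{-\infty})$. By smoothness, these two sums differ by at most
$$\frac L{2k}\sum_t\|x_{t+k}-x_t\|^2=L\,M_1[x],$$
where
$$M_1=\frac{|1-e^{ik\omega}|^2}{2k}\le\Omega\min\Big(\frac u2,\frac2u\Big)\le\Omega\,\frac{3u}{1+u^2}.$$

For the second part, the multiplier of $S^k-U$ has modulus at most $\frac1k\sum_j(k-j)\Omega\le u/2$. By (2), its modulus is also at most $1+2/u$. Moreover,
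$$\min\Big(\frac u2,\,1+\frac2u\Big)\le\frac2\pi\arctan u+\frac{5u}{1+u^2}.$$
Indeed, for $u\le3$ the last term is at least $u/2$. For $u\ge3$ the right side is at least $1-\frac2{\pi u}+\frac{4.5}u$.

Let $M_2$ be $\Omega$ times this right side. It is a difference symbol. Parseval's identity, Cauchy–Schwarz and (1) give
$$\Big|\sum_t\langle((S^k-U)g)_t,v_t\rangle\Big|\le M_2[g]^{1/2}M_2[x]^{1/2}\le L\,M_2[x].$$
The claim follows from $M_1+M_2\le\Lambda_k$. ∎

**Lemma 2 (Frequency Criterion).** Suppose that a number $\bar\varepsilon>0$ and a difference symbol $M$ satisfy
$$\bar\varepsilon\Lambda\le D+M\cdot\big(|1-P|^2-\bar\varepsilon^2\big)\quad\text{for all }\omega. \tag{9}$$
If $\eta L<\bar\varepsilon$, then for every $T$ the solution of (7) satisfies
$$\sum_{t=1}^T\|\nabla\mathcal L(\theta_t)\|^2\le K\Big(\Delta+\sum_{t=1}^T\|\xi_t\|^2\Big). \tag{10}$$
The constant $K$ does not depend on $T$, $\xi$, $\theta_0$, the losses or the dimension. In particular, $\eta^*L\ge\bar\varepsilon$.

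*Proof.* Errors after round $T$ do not affect (10), so we may assume $\xi\in\ell^2$. Let $v$ and $v^T$ denote the increments of $\theta$ and $\theta^T$. Put $g_{k,t}=\nabla f_k(\theta_t)$. On all of $\mathbb Z$,
$$(1-P)\theta=-\eta\sum_kp_kS^kg_k+\tilde\xi, \tag{11}$$
where $\tilde\xi_t=\xi_t$ for $t\ge1$ and $\tilde\xi_t=\eta\nabla\mathcal L(\theta_0)$ for $t\le0$.

*Step 1: energy.* Take the inner product of (11) with $v_t$ and sum over $1\le t\le T$. Applying (6) and Lemma 1 to $\theta^T$ gives
$$D[\theta^T]\le\eta\Delta+\varepsilon\Lambda[\theta^T]+\|\xi\|_2\|v^T\|_2. \tag{12}$$

*Step 2: a bound when $\theta\in\mathcal H$.* In this case we may let $T\to\infty$ in (12). Applying the seminorm $M[\cdot]^{1/2}$ to (11) and using (1),
$$M[(1-P)\theta]\le\big(\varepsilon M[\theta]^{1/2}+M[\tilde\xi]^{1/2}\big)^2\le\bar\varepsilon^2M[\theta]+\frac{\bar\varepsilon^2}{\bar\varepsilon^2-\varepsilon^2}M[\tilde\xi].$$
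Combining this with (9) and (12) yields
$$(\bar\varepsilon-\varepsilon)\Lambda[\theta]\le\eta\Delta+\|\xi\|_2\|v\|_2+\frac{\bar\varepsilon^2}{\bar\varepsilon^2-\varepsilon^2}M[\tilde\xi]. \tag{13}$$
Now $\Lambda[\theta]\ge\|v\|_2^2/4$ and $M[\tilde\xi]\le K(\eta^2L\Delta+\|\xi\|_2^2)$. Hence
$$\|v\|_2^2\le K_0\big(\Delta+\|\xi\|_2^2\big), \tag{14}$$
and a single constant $K_0$ serves for all learning rates in $(0,\eta]$.

*Step 3: continuation.* Call $\eta'\in(0,\eta]$ *good* if the solution with rate $\eta'$ lies in $\mathcal H$ for every $\xi\in\ell^2$. All sufficiently small rates are good, by (12), (8) and $D\ge\Omega^2/2$.

Let $\eta'$ be good, and let $\eta''=\eta'/(1-\delta)\le\eta$, where $0<\delta<1$ and $4K_0m^2\delta^2\le1$. Let $\theta$ solve (7) with rate $\eta''$. Multiply its equation by $1-\delta$. This shows that, up to time $T$, it agrees with the solution for rate $\eta'$ and errors
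$$\xi'_t=\big((1-\delta)\xi_t+\delta((1-P)\theta)_t\big)\mathbf 1_{t\le T}.$$
These errors satisfy $\|\xi'\|_2\le\|\xi\|_2+\delta m\|v^T\|_2$. By (14),
$$\|v^T\|_2^2\le K_0\big(\Delta+2\|\xi\|_2^2\big)+\tfrac12\|v^T\|_2^2$$
for every $T$. So $\eta''$ is good. After finitely many such steps, $\eta$ is good, and (14) holds for it.

*Step 4: gradients.* By (7) and smoothness, for $t\ge1$,
$$\eta\|\nabla\mathcal L(\theta_t)\|\le\|\xi_t\|+(1+\varepsilon)\sum_kp_k\|\theta_t-\theta_{t-k}\|. \tag{15}$$
The last sum has $\ell^2$ norm at most $m\|v\|_2$, so (14) gives (10). ∎

**Lemma 3 (Attracting Cycles).** Let $\omega\in(0,\pi]$ be a rational multiple of $\pi$, and let $a_1,\dots,a_Q>0$. Suppose that complex numbers $\zeta_{kj}$, for $1\le k\le n$ and $1\le j\le Q$, satisfy the following.

(i) For every $j$, $\ \sum_kp_k(1-\varepsilon\zeta_{kj})e^{-ijk\omega}=1$.

(ii) For every $k$ and every $s\in\omega\mathbb Z\setminus2\pi\mathbb Z$,
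$$2\Big|\sum_ja_j\operatorname{Im}\zeta_{kj}\,\sin js\Big|<\sum_ja_j(1-|\zeta_{kj}|^2)(1-\cos js).$$

(iii) $\sum_kp_k\zeta_{k1}\ne0$.

Then there are coercive $L$-smooth losses on $\mathbb R^{2Q+1}$ and a non-empty open set of initial models from which the algorithm with $\eta=\varepsilon/L$ converges to a cycle. On this cycle, $\|\nabla\mathcal L(\theta_t)\|$ and $\|\theta_t-\theta_{t-1}\|$ are positive constants. In particular, $\eta^*L\le\varepsilon$.

*Proof.* *Step 1: the cycle.* In $\mathbb C^Q=\mathbb R^{2Q}$, define the periodic sequences
$$X_t=\big(\sqrt{a_j}\,e^{ijt\omega}\big)_j,\qquad G_{k,t}=\big(L\zeta_{kj}\sqrt{a_j}\,e^{ijt\omega}\big)_j .$$
Condition (i) says that $X_t=\sum_kp_k(X_{t-k}-\eta G_{k,t-k})$. By (iii), $\|\sum_kp_kG_{k,t}\|$ is a positive constant.

Prescribe the value $0$ and the gradient $G_{k,t}$ at $X_t$. For the pair $X_t,X_{t'}$ and $s=(t-t')\omega$, the two sides of (4) are $L/2$ times the two sides of (ii). There are finitely many distinct points. So (4) holds strictly for each pair, with some $L'<L$ in place of $L$.

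*Step 2: the losses.* Fix $0<\mu<\min(L',1/\eta)$. Enlarge the data by prescribing the function
$$\langle G_{k,t},x-X_t\rangle+\tfrac\mu2\|x-X_t\|^2$$
on a small ball around each $X_t$, and the function $\frac\mu2\|x\|^2$ outside a large ball. We check (4) with constant $L'$.

- Within one piece it holds because the data come from a $\mu$-smooth function.
- Between two small balls it holds by strictness and continuity.
- Between a small ball and a distant point $x$, the left side is $O(\|x\|)$. The right side is $\frac{L'^2-\mu^2}{4L'}\|x\|^2+O(\|x\|)$.

We obtain coercive $L'$-smooth extensions $F_k$.

*Step 3: reaching the cycle from one initial model.* Add a real coordinate $z$, and consider the losses $F_k(x)+\frac\mu2z^2$. The new coordinate obeys
$$z_t=(1-\eta\mu)\sum_kp_kz_{t-k},\qquad z_t=Z>0\ \text{ for }t\le0 .$$
By induction, $z_0>z_1>\cdots$, and $z_t\to0$. All the gaps are proportional to $Z$.

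We want the trajectory from $\theta_0=(X_0,Z)$ to be $\theta_t=(X_t,z_t)$ for all $t\ge0$. Write $T_k(x)=x-\eta\nabla F_k(x)$. The constant initial history causes a discrepancy
$$e_t=\sum_{k>t}p_k\big(T_k(X_0)-T_k(X_{t-k})\big)$$
in the equation for $\theta_t$. It vanishes for $t\ge n$ and does not depend on $Z$.

The gradient of the first loss at $\theta_{t-1}$ is used only in the equation for $\theta_t$. For $1\le t<n$, choose a smooth function $\chi_t$ supported in the unit ball with $\nabla\chi_t(0)=(e_t/(\eta p_1),0)$. Add the bump $R\chi_t((\theta-\theta_{t-1})/R)$ to the first loss. This cancels $e_t$.

Choose $R$ so large that each bump is $(L-L')$-smooth. Then choose $Z$ so large that the gaps between $z_0,\dots,z_n$ exceed $2R$. The bumps now have disjoint supports. Each support contains only its own iterate and stays away from the cycle. The resulting losses $f_k$ are coercive and $L$-smooth, and they produce the desired trajectory.

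*Step 4: attraction.* Near each $(X_t,0)$, every $f_k$ has Hessian $\mu I$. Suppose that $n$ consecutive iterates lie within a small distance $\varrho$ of the corresponding cycle points. Then the next iterate lies within $(1-\eta\mu)\varrho$ of its cycle point, so the iterates converge to the cycle. The constructed trajectory eventually meets this condition. By continuity, so does the trajectory from every nearby initial model. ∎

### A. Tuning the learning rate

**Theorem 1.** For every non-increasing staleness profile,
$$\eta^*(p)\asymp\frac{\Gamma(p)}L ,$$
with absolute constants. The bound (10) holds whenever $\eta L$ is below a small absolute multiple of $\Gamma(p)$. Attracting cycles exist whenever $\eta L$ is above a large absolute multiple of $\Gamma(p)$.

*Proof.* Put $q_j=j(p_j-p_{j+1})\ge0$. The profile is the mixture, with weights $q_j$, of the uniform distributions on $\{1,\dots,j\}$. Define
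$$\psi_1=\sum_{j\omega\le1}q_j\,j\omega,\qquad\psi_2=\sum_{j\omega>1}q_j .$$
Then $\psi\le\psi_1+\psi_2$. By (5) and (3),
$$D\gtrsim\omega\psi_1,\qquad\operatorname{Re}(1-P)\gtrsim\psi_2. \tag{16}$$
Since $|1-P|\ge D/\Omega$, it follows that $|1-P|\gtrsim\psi$. Also $\Gamma>0$, because $D\gtrsim\omega^2$ and $\psi\le m\omega$.

*Convergence.* By (8) and the definition of $\Gamma$, at every frequency either $|1-P|\gtrsim\Gamma$ or $D\gtrsim\Gamma\Lambda$. Let $\bar\varepsilon$ be a sufficiently small absolute multiple of $\Gamma$. Then at every frequency either $|1-P|^2\ge2\bar\varepsilon^2$ or $D\ge2\bar\varepsilon\Lambda$. In both cases (9) holds with $M=\Lambda/\bar\varepsilon$, and Lemma 2 applies.

*Failure.* We use Lemma 3 with $Q=1$ and real $\zeta_{k1}=h_k/\varepsilon$. Condition (ii) then holds whenever $\varepsilon>\max_k|h_k|$.

The choice $\omega=\pi$ and $h_k=1-(-1)^k$ satisfies (i) and (iii). So cycles exist for every $\varepsilon>2$. It remains to treat the case where $\Gamma$ is below a small absolute constant.

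By continuity, there is a rational multiple $\omega$ of $\pi$ with
$$\psi(\omega)<2\Gamma,\qquad D(\omega)<2\Gamma\omega\psi(\omega).$$
Since $\psi\ge\min(1,\omega)$, we have $\omega<2\Gamma$. By (16), $\psi_1\lesssim\Gamma\psi$, so $\psi_2\ge\psi/2$. Applying (3) at frequency $2\omega$ gives
$$V:=\sum_kp_k\sin^2k\omega\gtrsim\psi .$$
Let $\sigma=\sum_kp_k\sin k\omega$. By (5),
$$D=(1-\cos\omega)\operatorname{Re}(1-P)+\sigma\sin\omega ,$$
and $0\le\operatorname{Re}(1-P)\le2\psi$. Therefore $|\sigma|\lesssim\Gamma\psi$, and $|\sigma/V|\lesssim\Gamma$. Define
$$1-h_k=\frac{1-(\sigma/V)\sin k\omega}{\sum_lp_l\big(1-(\sigma/V)\sin l\omega\big)\cos l\omega}.$$
The numerator and the denominator are both $1+O(\Gamma)$, so $|h_k|\lesssim\Gamma$. By construction,
$$\sum_kp_k(1-h_k)\sin k\omega=0,\qquad\sum_kp_k(1-h_k)\cos k\omega=1,$$
which is (i). Since $1-h_k>0$ and $\cos\omega<1$, the second equation forces $\sum_kp_k(1-h_k)>1$. This gives (iii). ∎

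Now suppose that each staleness value in $\{0,\dots,\tau_{\max}\}$ is held by the same number of clients, and that $w_c\propto1/(1+\alpha\tau_c)$. With $b=1/\alpha-1>-1$, the profile is
$$p_k=\frac1{\ell\,(k+b)},\qquad \ell=\sum_{k=1}^n\frac1{k+b}=\ln n+O(1). \tag{17}$$

**Theorem 2.** Fix $\alpha>0$. For the profile (17), as $n\to\infty$,
$$\eta^*=\frac{1+o(1)}L\sqrt{\frac{\pi}{2\ln n}} .$$
Moreover, let $\eta L=\gamma/\sqrt{\ln n}$ with $0<\gamma<\sqrt{\pi/2}$ fixed. For large $n$, the algorithm satisfies
$$\sum_{t\ge1}\|\nabla\mathcal L(\theta_t)\|^2\le Km\Big(\frac\Delta\eta+\ln n\;\|\nabla\mathcal L(\theta_0)\|^2\Big), \tag{18}$$
where $K$ depends only on $\alpha$ and $\gamma$.

The following picture explains the constant. On a cycle, the very stale models average out and pull the iterate toward the centre. Negative curvature at the fresher clients can balance this pull if the very stale clients have total weight at most $\varepsilon$. The gradients of those stale clients can then push along the cycle with strength $\varepsilon^2$. Averaging resists this motion with strength $\pi/(2\ell)$.

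*Proof.* **Convergence.** Fix $\delta\in(0,1)$ and put $B=2\ell/(\pi(1-\delta)^2)$. The Appendix shows that, for large $n$,
$$\Lambda\le\big(B\,|1-P|+K\big)D, \tag{19}$$
where $K$ depends only on $\alpha$ and $\delta$. Take $M=BD/2$. Since $\bar\varepsilon|1-P|\le\frac12(|1-P|^2+\bar\varepsilon^2)$, condition (9) holds as soon as
$$B\bar\varepsilon^2+K\bar\varepsilon\le1 .$$
Let $\bar\varepsilon=\bar\gamma/\sqrt{\ln n}$ with $\gamma<\bar\gamma<\sqrt{\pi/2}$. The last inequality holds for small $\delta$ and large $n$. By Lemma 2, the rate $\eta$ is safe.

For (18), use (12) and (13) with $\xi=0$. They give $D[\theta]\le K(\eta\Delta+M[\tilde\xi])$. The sequence $\tilde\xi$ has a single jump, and $\sum_kk(p_k-p_{k+1})=1$. Hence
$$M[\tilde\xi]=\tfrac B2\,\eta^2\|\nabla\mathcal L(\theta_0)\|^2 .$$
By (15), Cauchy–Schwarz and $p_k/k\le K(p_k-p_{k+1})$,
$$\eta^2\sum_{t\ge1}\|\nabla\mathcal L(\theta_t)\|^2\le(1+\varepsilon)^2\,m\sum_k\frac{p_k}k\sum_t\|\theta_t-\theta_{t-k}\|^2\le KmD[\theta].$$
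This proves (18).

**Failure.** Now fix $\gamma>\sqrt{\pi/2}$ and put $\varepsilon=\gamma/\sqrt\ell$. Choose $r,s_0\in(0,1)$ such that
$$E:=r^2\gamma^2(1-2s_0/\pi)>\pi/2 .$$
We apply Lemma 3 with
$$\omega=\frac{2\pi}N,\qquad N=\big\lceil ne^{-r\gamma\sqrt\ell}\big\rceil,\qquad a_1=A,\qquad a_j=\frac1j\quad(2\le j\le Q).$$
The constants $A$ and $Q$ are chosen below, in that order, independently of $n$. Put
$$\mathcal K=\{N<k\le n:\ \operatorname{dist}(k\omega,2\pi\mathbb Z)\ge2s_0\},\qquad P_j=\sum_{k\le N}p_ke^{-ijk\omega}.$$
The Appendix shows that, for each fixed $j\ge1$,
$$\begin{aligned}1-P(j\omega)&=r\varepsilon+O(1/\ell), &\quad \ell\operatorname{Im}\big(1-P(j\omega)\big)&\to\pi/2,\\ P_j&=1-r\varepsilon+O(1/\ell), &\quad \ell\,r\varepsilon\sum_{k\in\mathcal K}p_k&\to E.\end{aligned} \tag{20}$$

*Step 1: the clients with $k>N$.* If $k\notin\mathcal K$, put $\zeta_{kj}=0$. Then (ii) holds. If $k\in\mathcal K$, write $\phi=k\omega$. For a parameter $\vartheta\in[0,1]$, put
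$$\zeta_{kj}=-i\vartheta r\,e^{ij\phi}\quad(j\ge2),\qquad\zeta_{k1}=\frac{i\vartheta r}A\sum_{j=2}^Q\cos j\phi .$$
Take $A\ge\max(2,1/\sin s_0)$. Then all $|\zeta_{kj}|\le r$, by (2). The sum on the left of (ii) is
$$Y(s)=\vartheta r\sum_{j=2}^Q\cos j\phi\,\Big(\sin s-\frac{\sin js}j\Big),$$
and $Y(0)=Y'(0)=0$.

In the next three estimates, $K$ depends only on $s_0$. For $|s|\le s_0$, the angles $\phi$ and $\phi\pm s$ are at distance at least $s_0$ from $2\pi\mathbb Z$. So (2) gives $|Y'(s)|\le K$ and $|Y''(s)|\le KQ$. For all $s$ we have $|Y(s)|\le K$, by (2) and the uniform boundedness of the partial sums of $\sum_j\sin(ju)/j$. Together these give
$$|Y(s)|\le K|s|\min(1,Q|s|),\qquad|s|\le\pi .$$
By (3) and the arithmetic–geometric mean inequality, the right side of (ii) is at least
$$(1-r^2)\Big[\frac A2(1-\cos s)+\frac1Q\sum_{j=1}^Q(1-\cos js)\Big]\gtrsim(1-r^2)\sqrt A\;|s|\min(1,Q|s|).$$
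Fix $A$ large in terms of $r$ and $s_0$. Then (ii) holds for every $k\in\mathcal K$, every $Q$ and every $\vartheta$.

*Step 2: the clients with $k\le N$.* Give all of them the same value $\zeta_{kj}=\zeta_j$, defined by
$$\varepsilon\zeta_jP_j=-\big(1-P(j\omega)\big)-\varepsilon\sum_{k\in\mathcal K}p_k\zeta_{kj}e^{-ijk\omega}. \tag{21}$$
This is exactly condition (i). For $j\ge2$, the last term of (21), including its sign, equals $i\vartheta r\varepsilon\sum_{k\in\mathcal K}p_k$. For $j=1$, its modulus is at most $r\varepsilon\sum_{k\in\mathcal K}p_k$.

By (20), the right side of (21) is $-r\varepsilon+O(1/\ell)$. Since $P_j\to1$ and $\operatorname{Im}P_j=O(1/\ell)$, dividing it by $P_j$ changes its imaginary part by $o(1/\ell)$. Therefore, uniformly in $\vartheta$, we have $\zeta_j\to-r$ for all $j$, and
$$\ell\varepsilon\operatorname{Im}\zeta_j\to\vartheta E-\frac\pi2\quad(j\ge2),\qquad|\ell\varepsilon\operatorname{Im}\zeta_1|\le E+\frac\pi2+o(1).$$
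Fix $Q$ so that
$$(Q-1)\min(\pi/2,\,E-\pi/2)>A\,(E+\pi/2).$$
For large $n$, the sum $\sum_jja_j\operatorname{Im}\zeta_j$ is then negative at $\vartheta=0$ and positive at $\vartheta=1$. Choose $\vartheta$ so that it vanishes.

With this choice, the function $s\mapsto\sum_ja_j\operatorname{Im}\zeta_j\sin js$ and its first derivative vanish at $0$. Its second derivative tends to zero uniformly as $n\to\infty$. So on $|s|\le\pi$ the left side of (ii) is at most $o(1)\,s^2$. The right side is $\gtrsim(1-r^2)s^2$. Hence (ii) holds for large $n$.

Finally, $\sum_kp_k\zeta_{k1}\to-r$, which gives (iii). Lemma 3 yields $\eta^*L\le\gamma/\sqrt\ell$. Since $\ell/\ln n\to1$, the proof is complete. ∎

## V. Examples

### A. Power-law penalties

**Corollary 1.** Fix $\alpha>0$ and $\beta\ge0$, and let $p_k\propto(1+\alpha(k-1))^{-\beta}$ for $k\le n$. Some positive learning rate is safe for all $n$ if and only if $\beta\ne1$.

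*Proof.* The case $\beta=1$ is Theorem 2. For any profile and $\omega\le1/n$, we have $\psi=m\omega$. Since $\sum_kk^2(p_k-p_{k+1})=2m-1$, equation (5) gives
$$D\gtrsim\omega\psi\qquad(\omega\le1/n). \tag{22}$$
For $\omega\ge1$ we have $\psi=1$. It remains to treat $1/n<\omega<1$. Constants may now depend on $\alpha$ and $\beta$, so $p_k\asymp p_1k^{-\beta}$.

If $\beta<1$, then $\psi\gtrsim\sum_{k\ge n/2}p_k\gtrsim1$.

If $\beta>1$, then $p_k-p_{k+1}\gtrsim p_k/k$, so $D\gtrsim\omega^2\sum_{k\le1/\omega}kp_k$. Also,
$$\sum_{k>1/\omega}p_k\lesssim p_1\omega^{\beta-1}\lesssim\omega\sum_{k\le1/\omega}kp_k .$$
Hence $D\gtrsim\omega\psi$.

In both cases $\Gamma\gtrsim1$, and Theorem 1 applies. ∎

The placement of the penalty matters. Suppose that $1/(1+\alpha\tau_c)$ multiplies the clients' learning rates, as in the experiments of [1], while the aggregation weights are equal. This is the case $\beta=0$ for the $L$-smooth losses $\mathcal L_c/(1+\alpha\tau_c)$. With evenly spread staleness, a staleness-free base rate is therefore safe for that reweighted objective.

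### B. The least stable profile

**Corollary 2.** For $n\ge2$, the infimum of $\eta^*L$ over non-increasing profiles is $\asymp n^{-1/2}$.

*Proof.* For $\omega\le1/n$, use (22). For $\omega\ge1/n$, the product of the two terms defining $\Gamma$ is $D/\omega\gtrsim1/n$. So $\Gamma\gtrsim n^{-1/2}$.

Conversely, take $p_k=n^{-3/2}$ for $2\le k\le n$, and put the remaining weight on $k=1$. At $\omega=2\pi/n$ we have $\psi\asymp n^{-1/2}$ and $D\le\omega^2$. So $\Gamma\lesssim n^{-1/2}$. ∎

In this example, all the stale clients together hold at most a fraction $n^{-1/2}$ of the weight.

### C. Convex clients and identical clients

Part (a) below is the known non-expansiveness argument [4], included for comparison.

**Proposition 1.** For every non-increasing profile, the algorithm satisfies $\nabla\mathcal L(\theta_t)\to0$ in each of the following cases.

(a) All clients are convex and $\eta L<2$.

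(b) All clients have the same loss and $\eta L<1$.

*Proof.* (a) Let $\theta^*$ minimize $\mathcal L$. Jensen's inequality and cocoercivity give
$$\|\theta_t-\theta^*\|^2\le\sum_kp_k\Big(\|\theta_{t-k}-\theta^*\|^2-\eta\big(\tfrac2L-\eta\big)\|\nabla f_k(\theta_{t-k})-\nabla f_k(\theta^*)\|^2\Big).$$
Summing over $t$ shows that the subtracted terms total at most $m\|\theta_0-\theta^*\|^2$. Hence $\nabla f_k(\theta_t)\to\nabla f_k(\theta^*)$ for every $k$.

(b) Put $y_t=\theta_t-\eta\nabla\mathcal L(\theta_t)$ and
$$\Phi_t=\eta\mathcal L(\theta_t)-\tfrac12\|\theta_t-y_t\|^2\ge\eta\mathcal L^* .$$
After expanding the squares, the descent inequality for $\mathcal L$ reads
$$\Phi_t-\Phi_{t-1}\le\langle\theta_t-y_t,\,y_t-y_{t-1}\rangle+\tfrac12\|y_t-y_{t-1}\|^2-\tfrac{1-\varepsilon}2\|\theta_t-\theta_{t-1}\|^2 .$$
For $t\ge1$ we have $\theta_t-y_t=-((1-P)y)_t$. By (6), the first two terms on the right sum over $1\le t\le T$ to $(\Omega^2/2-D)[y^T]\le0$. So $\theta\in\mathcal H$, and (15) finishes the proof. ∎

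### D. Staleness still costs rounds

A staleness-free learning rate does not give a staleness-free convergence bound. Give all clients the same one-dimensional Huber loss with slope $g>0$. Start on its increasing linear part, at height $\Delta$. While the iterates remain on that part, induction in (7) gives
$$\theta_0-\theta_t\le\eta g\,(t+n)/m .$$
As $g\to0$, the gradient therefore equals $g$ for at least $(1-o(1))\,m\Delta/(\eta g^2)$ rounds. Hence
$$\sum_t\|\nabla\mathcal L(\theta_t)\|^2\ge(1-o(1))\,\frac{m\Delta}\eta .$$
So the first term of (18) cannot be improved. An optimization term of the form $\Delta/(\eta T)$, such as the one in [1], must carry the factor $m$.

## VI. Conclusion

For stale-model averaging with non-convex, heterogeneous clients and non-increasing profiles, a staleness-free learning rate exists exactly when the index $\Gamma$ stays bounded away from zero. Among power-law penalties on evenly spread staleness, only the harmonic penalty fails this test. Its critical rate decays slowly, as $L^{-1}\sqrt{\pi/(2\ln\tau_{\max})}$. Other non-increasing profiles lose a polynomial factor.

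The counterexamples constrain any guarantee for Algorithm 1 of [1] that covers full participation, one local step and exact gradients. The convergence results treat gradient noise, client sampling and further local steps only through the error term in (10). Sharp thresholds for those extensions, for time-varying staleness and for non-monotone profiles are not determined here.

## VII. Appendix

This section proves (19) and (20). Constants may depend on $\alpha$, and we use $p_k\le K/(\ell k)$ throughout.

**Proof of (19).** Let $k_0=\lceil1/\Omega\rceil$ and $W=\sum_{k\ge k_0}p_k$. Use $\lambda(u)\le9u$ for $k<k_0$ and $\lambda(u)\le1+8/u$ for $k\ge k_0$. This gives $\Lambda\le\Omega(W+K/\ell)$. By (2),
$$|1-P|\ge\sum_{k\ge k_0}p_k(1-\cos k\omega)\ge W-\frac{2p_{k_0}}\Omega\ge W-\frac K\ell .$$
Hence
$$\Lambda\le\Omega\big(|1-P|+K/\ell\big). \tag{23}$$

Next we bound $D$ from below. For $k\le n$,
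$$\ell(p_k-p_{k+1})\ge\frac1{(k+b)(k+b+1)} .$$
This is at least $(1-\delta)/(k^2-\frac14)$ except for a number of indices bounded in terms of $\alpha$ and $\delta$. Each exceptional index satisfies $(1-\cos k\omega)/(k^2-\frac14)\le\frac43(1-\cos\omega)$. For large $n$, these terms are covered by the term $\ell(1-\cos\omega)$ of $\ell D$. The Fourier series of $|\sin|$ gives
$$\sum_{k\ge1}\frac{1-\cos k\omega}{k^2-\frac14}=\frac\pi2\,\Omega .$$
Therefore
$$\ell D\ge(1-\delta)\sum_{k=1}^n\frac{1-\cos k\omega}{k^2-\frac14}\ge(1-\delta)\Big(\frac\pi2\Omega-\frac2n\Big). \tag{24}$$

If $n\Omega\ge2/\delta$, then (24) gives $\Omega\le BD$. Now (23) gives (19).

If $n\Omega<2/\delta$, then $k\omega\le\pi$ for all $k\le\delta n$. Keeping only these terms in (24) gives $\ell D\ge n\Omega^2/K$. By (8), $\Lambda\le9m\Omega^2\le Kn\Omega^2/\ell\le KD$. ∎

**Proof of (20).** Here constants may also depend on $j$. We have $N\to\infty$, $n/N\to\infty$ and
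$$\sum_{k>N}p_k=\frac{\ln(n/N)+O(1)}\ell=r\varepsilon+O(1/\ell).$$
Moreover,
$$\sum_{k\le N}p_k|1-e^{-ijk\omega}|\le j\omega\sum_{k\le N}kp_k=O(1/\ell),$$
and $|\sum_{k>N}p_ke^{-ijk\omega}|=O(1/\ell)$ by (2). These three estimates give the two expansions on the left of (20).

For a fixed integer $R$, convergence of Riemann sums gives
$$\sum_{k\le RN}\frac{\sin jk\omega}{k+b}\to\int_0^R\frac{\sin2\pi ju}u\,du .$$
Replacing $k+b$ by $k$ in this sum changes it by only $O(\ln N/N)$. By (2), the terms with $k>RN$ contribute $O(1/R)$. Letting $R\to\infty$ gives $\ell\operatorname{Im}(1-P(j\omega))\to\pi/2$.

Finally, each block of $N$ consecutive integers in $(N,n]$ contains $(1-2s_0/\pi)N+O(1)$ elements of $\mathcal K$. Since $p$ is non-increasing, replacing it by its average on each block changes the total by $O(Np_N)=O(1/\ell)$. The same bound covers the incomplete last block. Thus
$$\sum_{k\in\mathcal K}p_k=\big(1-2s_0/\pi+o(1)\big)\,r\varepsilon ,$$
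which gives the last limit in (20). ∎

## References

[1] A. Forootani and R. Iervolino, "Asynchronous federated learning with non-convex client objective functions and heterogeneous dataset," arXiv:2508.01675, 2025.

[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

[3] H. R. Feyzmahdavian, A. Aytekin, and M. Johansson, "A delayed proximal gradient method with linear convergence rate," *IEEE MLSP*, 2014.

[4] K. Mishchenko, F. Iutzeler, and J. Malick, "A distributed flexible delay-tolerant proximal gradient algorithm," *SIAM J. Optim.*, vol. 30, 2020.

[5] C. Xie, O. Koyejo, and I. Gupta, "Asynchronous federated optimization," arXiv:1903.03934, 2019.

[6] J. Nguyen et al., "Federated learning with buffered asynchronous aggregation," arXiv:2106.06639, 2021.

[7] X. Wu, S. Magnússon, H. R. Feyzmahdavian, and M. Johansson, "Delay-adaptive step-sizes for asynchronous learning," arXiv:2202.08550, 2022.

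[8] A. Koloskova, S. U. Stich, and M. Jaggi, "Sharper convergence guarantees for asynchronous SGD for distributed and federated learning," arXiv:2206.08307, 2022.

[9] K. Mishchenko, F. Bach, M. Even, and B. Woodworth, "Asynchronous SGD beats minibatch SGD under arbitrary delays," arXiv:2206.07638, 2022.

[10] "Delay-independent constant stepsizes suffice for pure asynchronous SGD," arXiv:2612.47628.

[11] X. Zheng, T. Javidi, and B. Touri, "Convex and non-convex federated learning with stale stochastic gradients: Diminishing step size is all you need," arXiv:2603.02639, 2026.

[12] A. Mahran, A. Maranjyan, and P. Richtárik, "Rescaled asynchronous SGD: Optimal distributed optimization under data and system heterogeneity," arXiv:2605.13434, 2026.

[13] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, vol. 6, 1968.

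[14] A. Megretski and A. Rantzer, "System analysis via integral quadratic constraints," *IEEE Trans. Autom. Control*, vol. 42, 1997.

[15] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, vol. 26, 2016.

[16] B. Goujaud, A. Taylor, and A. Dieuleveut, "Provable non-accelerations of the heavy-ball method," arXiv:2307.11291, 2023.

[17] A. Kharitenko and C. W. Scherer, "On the exactness of a stability test for discrete-time Lur'e systems with slope-restricted nonlinearities," *IEEE Trans. Autom. Control*.

[18] J. C. Wells, "Differentiable functions on Banach spaces with Lipschitz derivatives," *J. Differential Geom.*, vol. 8, 1973.

[19] D. Azagra, E. Le Gruyer, and C. Mudarra, "Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces," *J. Funct. Anal.*, vol. 274, 2018.
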